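# Quantum Learning with Revisited Copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning from copies of an unknown quantum state when no operation may act on two copies jointly. The standard model of such a learner is *single-pass*: it measures each copy once, adaptively. Local operations and classical communication (LOCC) allow more, since a copy can be measured partially and revisited later. We ask how many copies this can save. On any family of $M$ states, every separable measurement on $n$ copies, and hence every LOCC protocol, can be simulated in a single pass over $O(n\log M)$ copies. In the worst case this is optimal up to a factor polynomial in $\log\log M$. For unrestricted $q$-qubit states, two passes over two copies solve a search problem that needs $2^{\Omega(q)}$ copies in a single pass. For testing and estimation, in contrast, any constant number of passes can be removed at a cost polynomial in $n$ and $q$, and a polynomial dependence on $q$ is necessary.

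## 1 Introduction

In quantum state learning, a learner receives copies of an unknown state and must identify it, test it, or estimate some of its properties. Joint measurements of many copies are hard to implement, so much of the theory concerns learners that act on one copy at a time. The usual model lets the learner measure a copy, discard it, and choose the next measurement in light of the outcome. Strong lower bounds are known in this model (Bubeck et al., 2020; Huang et al., 2021; Chen et al., 2021; Aharonov et al., 2022).

The model combines two restrictions: the learner may not entangle copies, and it may not return to a copy. The first does not force the second. Suppose that several laboratories each hold one copy and are connected by classical links. One of them can measure a few qubits, wait for the other results, and only then decide how to measure the rest. Such back-and-forth measurements of identical copies go back to Peres and Wootters (1991), and in their example they strictly lower the error probability (Chitambar and Hsieh, 2013). Single-pass lower bounds do not cover them.

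Formally, an *$r$-pass protocol* sweeps $r$ times through $n$ copies of a $q$-qubit state. At each visit it measures the current copy, possibly weakly, in a way that may depend on all earlier outcomes. The case $r=1$ is the standard model, and unrestricted $r$ gives LOCC across the copies. We study the following question:

> *If a learning task can be solved by LOCC on $n$ copies, how many copies are necessary and sufficient to solve it in a single pass?*

Known separations between one-way and two-way LOCC do not answer this, because they keep the number of systems fixed. If the second copy reveals how the first should have been measured, a single-pass learner can apply that measurement to a third copy. On the other hand, a multi-pass protocol cannot simply be replayed on fresh copies, since reproducing a partially measured copy may take exponentially many attempts. To our knowledge, neither a general comparison of the two copy complexities nor a super-constant separation was known. We give both.

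## 2 Overview and Main Results

The answer depends on the number of candidate states and on the kind of task. An *estimation* task asks for a function of the state up to a given error in some pseudometric. This includes testing, identification, tomography and shadow tomography. A *search* task may have many unrelated correct answers. Formal definitions are in Section 4.

**Copy-complexity bounds.** Our results can be summarized as follows.

**Theorem 2.1 (The cost of a single pass, informal).** *Suppose that a task on $q$-qubit states is solved by an $r$-pass protocol on $n$ copies. Let $m$ be the number of copies needed in a single pass.*

1. *If the state is one of $M$ candidates, then $m=O(n\log M)$ for every $r$. Some testing tasks require $m=\Omega\big(n\log M/(\log\log M)^5\big)$.*
2. *For estimation tasks on arbitrary states, $m\le q^{2r+2}(2n)^{O(r^2)}$, with the error tripled. Some testing tasks with $n=r=2$ require $m=\Omega(\sqrt{q/\log q})$.*
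3. *Some search tasks with $n=r=2$ require $m=2^{\Omega(q)}$.*

**Consequences for lower bounds.** The first upper bound holds for all separable measurements and does not depend on the dimension. Hence any single-pass lower bound proved on $M$ states extends to separable measurements, with a loss of $O(\log M)$. On states prepared by polynomial-size circuits, single-pass, LOCC and separable learners have polynomially related copy complexities for every task (Corollary 6.2).

### 2.1 Overview of the proof of Theorem 2.1

**Lower bounds.** A bit can be stored in the sign of a random Pauli operator, so that a measurement chosen without knowing the operator learns almost nothing. We build a chain of $\ell$ levels in which each level stores the key to the next, and each copy belongs to a random level. A multi-pass learner tries each new key on all its copies, and a wrong key barely disturbs them. A single-pass learner wastes every copy that arrives before its key. This gives about $\ell$ copies against $\ell^2$. In the two-copy separations, each copy tells the learner how to measure the other, so one of the two is always measured too early.

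**Upper bounds.** Given a guess $\sigma$, the learner runs the $n$-copy protocol with one real copy in a random position and simulated copies of $\sigma$ elsewhere. This is a single-copy measurement. If the protocol behaves differently on $\sigma$ and on the true state, the measurement yields $\Omega(1/n)$ information. Taking $\sigma$ to be the posterior mean, this can happen only $O(n\log M)$ times.

The same argument works when the $M$ candidates are convex sets of states on which the protocol behaves almost uniformly. Our main structural result shows that, for a constant number of passes, $\exp(\mathrm{poly}(n,q))$ such sets cover the whole state space. A cover in trace distance would have doubly exponential size.

## 3 Related Work

**Learning without entangled measurements.** Lower bounds against measurements more general than a single pass are known for particular problems, such as purity testing (Harrow, 2023). Arunachalam et al. (2023) and Das and Magner (2026) compare single-copy and entangled learners in specific learning models. Goldar et al. (2026) show that adaptive single-copy measurements can have an exponential advantage over nonadaptive ones. Our upper bounds apply to arbitrary families of mixed states.

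**One-way and two-way protocols.** Aubrun and Lancien (2015) show that two-way LOCC can be far stronger than one-way LOCC on a single bipartite state. Gill and Massar (2000) split the Fisher information of a separable measurement into single-copy terms, and Lemma 6.6 is a non-asymptotic counterpart of that decomposition. In local differential privacy, Joseph et al. (2019, 2020) study the analogous gap between fully and sequentially interactive protocols. The level structure in Theorem 6.4 is modeled on their pointer-jumping problem.

**Techniques.** The Hellinger inequality in Lemma 6.6 and its proof are due to Jayram (2009), and Braverman et al. (2016) applied it to distributed estimation. Hutton et al. (2026) turn an adaptive strategy into one query per example by running it on a hypothetical candidate and keeping a random position. Our single-copy measurement uses the same device. The bound for Bayes mixtures is classical (Yang and Barron, 1999).

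Brandão and Harrow (2015) construct nets for one-way LOCC operators by sampling. We combine sampling with the compression of states of Aaronson (2005) and Aaronson et al. (2018) to handle many copies and several passes. Hasegawa et al. (2024) use such compression for restricted two-way protocols on two systems. Our lower bounds use the Pauli states of Huang et al. (2021) and Chen et al. (2021), and conjugate coding with classical challenges (Wiesner, 1983; Pastawski et al., 2012).

## 4 Model

A *state* is a density matrix on $q\ge1$ qubits, and $d:=2^q$. An *effect* is an operator $T$ with $0\preceq T\preceq I$, and $\|\cdot\|$ denotes the operator norm. For distributions $P,Q$, let $H^2(P,Q):=\sum_t(\sqrt{P(t)}-\sqrt{Q(t)})^2$. We use the standard inequalities $\mathrm{TV}\le H$ and $H^2\le\mathrm{KL}$.

**Definition 4.1 ($r$-pass protocol).** An *$r$-pass protocol* on $n$ copies visits copies $1,\dots,n$ in order, $r$ times. At each visit it applies finitely many $d\times d$ Kraus operators $(K_x)$, with $\sum_xK_x^\dagger K_x=I$, to the current copy and records the outcome $x$. The operators may depend on all earlier outcomes. The output is a function of the transcript.

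Internal randomness can be included in the outcomes. Ancillas attached to individual copies add no power: write $K_x=V_x|K_x|$ and absorb the isometry $V_x$ into the next operation on that copy.

**Definition 4.2 (Separable measurement).** A *separable measurement* on $n$ copies is a finite POVM with elements $A_{t,1}\otimes\dots\otimes A_{t,n}$, where $A_{t,i}\succeq0$, together with an output for each outcome $t$. We write $P_\rho(t):=\prod_i\operatorname{tr}(A_{t,i}\rho)$.

Every $r$-pass protocol is a separable measurement whose outcomes are its transcripts.

**Definition 4.3 (Tasks).** A *search task* assigns a set of correct outputs to each state in a family $\mathcal S$. An *estimation task* is a map $g$ from $\mathcal S$ to a pseudometric space, and an output $y$ is *$\varepsilon$-accurate* on $\rho$ if $\operatorname{dist}(y,g(\rho))\le\varepsilon$. A *testing task* is the case $g:\mathcal S\to\{0,1\}$ with the discrete metric and $\varepsilon=0$. Success probabilities are worst-case over $\mathcal S$.

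## 5 Covering Numbers of Protocols

We now describe how much a protocol can distinguish about any one of its copies. Consider a protocol with binary output, and allow its copies to be in different states. Its acceptance probability $F(\rho_1,\dots,\rho_n)$ is linear in each argument.

**Definition 5.1 (Slices).** The *$i$-slice* of $F$ at $\rho_{-i}=(\rho_j)_{j\ne i}$ is the effect $E_i(\rho_{-i})$ such that
$$F(\rho_1,\dots,\rho_n)=\operatorname{tr}\big(E_i(\rho_{-i})\rho_i\big)\quad\text{for all }\rho_i.$$
An *$\eta$-net* for position $i$ is a set of effects that contains a point within operator-norm distance $\eta$ of every $i$-slice.

For the swap test, which is an entangled measurement, the slices are $(I+\rho)/2$, and fine nets have size doubly exponential in $q$. Protocols with few passes have much smaller nets.

**Proposition 5.2 (Covering bound).** *For every $r$-pass protocol on $n$ copies with binary output, every position $i$, and every $\eta\in(0,1)$, there is an $\eta$-net $\mathcal T$ with*
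$$\ln|\mathcal T|\le q^{2r+1}\eta^{-4r}(2n)^{O(r^2)}.$$

The proof is in Appendix B.

## 6 Algorithm and Analysis

This section states and proves the results summarized in Theorem 2.1. We begin with the upper bounds, in which $\gamma\in(0,1)$ is arbitrary.

**Theorem 6.1 (Finite families).** *Let $\mathcal S$ be a set of $M\ge2$ states and let $\Pi$ be a separable measurement on $n$ copies. There is a single-pass protocol on $\lceil4n\gamma^{-2}\ln M\rceil$ copies whose output law is within total variation distance $\gamma$ of that of $\Pi$ on every $\rho\in\mathcal S$.*

**Corollary 6.2 (Efficiently preparable states).** *The same conclusion holds with $O(nG\gamma^{-2}\log(2nG/\gamma))$ copies when $\mathcal S$ consists of all states obtained from $|0\cdots0\rangle$ by at most $G\ge q$ two-qubit gates and a partial trace.*

**Theorem 6.3 (Estimation of arbitrary states).** *Suppose that an $r$-pass protocol on $n$ copies is $\varepsilon$-accurate for an estimation task with probability at least $1-\delta$. Then a single-pass protocol on*
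$$q^{2r+2}\gamma^{-4r-4}(2n)^{O(r^2)}$$
*copies is $3\varepsilon$-accurate with probability at least $1-3\delta-\gamma$.*

In the lower bounds, the multi-pass protocol succeeds with probability at least $0.9$. The single-pass bound applies to every protocol that succeeds with probability at least $2/3$. The integers $\ell,N,k$ are sufficiently large.

**Theorem 6.4 (The factor $\log M$ is necessary).** *For every $\lambda\ge1$, there is a testing task on $\exp(O(\ell\log^2\ell))$ states that is solved in $\ell$ passes over $O(\lambda\ell\log^3\ell)$ copies, but needs more than $\lambda\ell^2/10$ copies in a single pass.*

**Theorem 6.5 (Two copies and two passes).** *Two passes over two copies solve each of the following:*

*(a) a testing task on $O(N\log N)$ qubits that needs more than $\sqrt N/2$ copies in a single pass;*

*(b) a search task on $2k$ qubits that needs $2^{\Omega(k)}$ copies in a single pass.*

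### 6.1 Proof of the upper bounds

**The posterior-mean algorithm.** Fix a separable measurement $\Pi$. For a state $\sigma$, let $R_\sigma$ be the single-copy measurement with outcomes $(i,t)$ and elements
$$\frac1n\Big(\prod_{j\ne i}\operatorname{tr}(A_{t,j}\sigma)\Big)A_{t,i}.$$
These sum to $I$, as one sees by tracing the identity $\sum_t\bigotimes_jA_{t,j}=I$ against $\sigma$ in all positions but $i$. Let $R_\sigma(\rho)$ be the outcome law on $\rho$, which is linear in $\rho$.

> **Algorithm 1: Single-pass simulation**
>
> **Input:** $\Pi$, a finitely supported prior on states, and $m$ copies of $\rho$.
>
> 1. For $s=1,\dots,m$, compute the posterior mean $\sigma_s:=\mathbf E[\rho\mid o_1,\dots,o_{s-1}]$, measure copy $s$ with $R_{\sigma_s}$, and record the outcome $o_s$.
> 2. Draw $s$ uniformly from $[m]$ and sample $t\sim P_{\sigma_s}$ classically.
>
> **Output:** the output of $\Pi$ on $t$.

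After a history of prior probability zero, $\sigma_s$ is chosen arbitrarily. The first lemma shows that $R_\sigma$ detects any difference that $\Pi$ detects.

**Lemma 6.6 (From $n$ copies to one).** *For all states $\rho,\sigma$,*
$$H^2(P_\rho,P_\sigma)\le4n\,H^2\big(R_\sigma(\rho),R_\sigma(\sigma)\big).$$

*Proof.* For $S\subseteq[n]$, let $P_S$ be the outcome law of $\Pi$ with $\rho$ in the positions of $S$ and $\sigma$ elsewhere. Put $f(S):=H^2(P_S,P_\varnothing)$. By the definition of $R_\sigma$, it suffices to prove $f([n])\le4\sum_if(\{i\})$.

For disjoint $S,S'$, the product form gives $P_SP_{S'}=P_\varnothing P_{S\cup S'}$ pointwise. Hence $H^2(P_S,P_{S'})=f(S\cup S')$. Let $S_1,\dots,S_k$ be disjoint, with $k$ even, and set $v_a:=\sqrt{P_{S_a}}-\sqrt{P_\varnothing}$. Then
$$\sum_{a<b}f(S_a\cup S_b)=\sum_{a<b}\|v_a-v_b\|_2^2\le k\sum_a\|v_a\|_2^2=k\sum_af(S_a).$$
A random perfect matching contains each pair with probability $1/(k-1)$. We can therefore merge the sets in pairs while multiplying the sum of their $f$-values by at most $k/(k-1)$.

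Start from the singletons, padded with empty sets to a power of two, and merge until one set remains. The total factor is at most $\prod_{a\ge1}(1-2^{-a})^{-1}<4$. ∎

**From single-copy information to simulation.** Let $J$ be any function of the state, and write $\sigma_{s,j}:=\mathbf E[\rho\mid o_1,\dots,o_{s-1},J=j]$. The next lemma says that, at a typical step, learning $J$ would hardly change the output law.

**Lemma 6.7.** *Suppose that $\rho$ is drawn from the prior and $s$ is uniform on $[m]$. For every $j$ of positive probability,*
$$\mathbf E\big[H^2(P_{\sigma_{s,j}},P_{\sigma_s})\,\big|\,J=j\big]\le\frac{4n}m\ln\frac1{\Pr[J=j]}.$$

*Proof.* By linearity, the law of $o_s$ given the earlier outcomes is $R_{\sigma_s}(\sigma_s)$. Given also $J=j$, it is $R_{\sigma_s}(\sigma_{s,j})$. Conditioning on $J=j$ multiplies the probability of any history by at most $1/\Pr[J=j]$. The chain rule therefore gives
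$$\sum_{s=1}^m\mathbf E\Big[\mathrm{KL}\big(R_{\sigma_s}(\sigma_{s,j})\,\big\|\,R_{\sigma_s}(\sigma_s)\big)\,\Big|\,J=j\Big]\le\ln\frac1{\Pr[J=j]}.$$
Apply $H^2\le\mathrm{KL}$ and Lemma 6.6. ∎

*Proof of Theorem 6.1.* Use the uniform prior on $\mathcal S$ and let $J$ be the state itself, so that $\sigma_{s,J}=\rho$. For each $\rho\in\mathcal S$, Lemma 6.7 and Jensen's inequality give
$$\mathbf E\,\mathrm{TV}(P_\rho,P_{\sigma_s})\le\sqrt{4n\ln M/m}\le\gamma.$$
The claim follows from convexity of total variation distance. ∎

*Proof of Corollary 6.2.* Such a circuit involves at most $3G$ qubits. Discretizing its gates gives a $\xi$-net of $\mathcal S$ in trace distance with $\ln M=O(G\log(2G/\xi))$. Apply Theorem 6.1 to this net with accuracy $\gamma/2$, using $m$ copies. Moving from $\rho$ to its nearest net point changes the two output laws by at most $(m+n)\xi$ in total. This is at most $\gamma/2$ when $\xi=(\gamma/(2nG))^C$ for a large constant $C$. ∎

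**From finite families to all states.** We now let $J$ name a convex set containing the state. Convexity keeps $\sigma_{s,J}$ in that set, however many states the prior is supported on.

*Proof of Theorem 6.3.* Let $\Pi$ be the given protocol. Form an $r$-pass protocol on $2n$ copies that runs $\Pi$ on each half and accepts if the two outputs are within distance $2\varepsilon$. Write $a(\sigma,\rho)$ for its acceptance probability on $\sigma^{\otimes n}\otimes\rho^{\otimes n}$.

Set $\eta:=\gamma/(16n)$. Let $\mathcal T$ be the union of the $\eta$-nets of Proposition 5.2 for the first $n$ positions, and let $\mathcal C$ be the set given by Fact A.1 for $\mathcal T$. We may assume $|\mathcal C|\ge2$. The cells
$$B_c:=\{\rho:\ |\operatorname{tr}T(\rho-c)|\le\eta\text{ for all }T\in\mathcal T\},\qquad c\in\mathcal C,$$
are convex and cover all states. If $\rho$ and $\rho'$ share a cell, exchanging them in one of the first $n$ positions changes the acceptance probability by at most $4\eta$. Consequently,
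$$a(\rho',\rho)\ge a(\rho,\rho)-\gamma/4.\tag{6.1}$$

Put $m:=\lceil64n\gamma^{-2}\ln|\mathcal C|\rceil$, which satisfies the stated bound. For a single-pass protocol on $m$ copies with output $\hat y$, define its *deficit* by
$$\Delta(\rho):=a(\rho,\rho)-\Pr[\operatorname{dist}(\hat y,y)\le2\varepsilon],$$
where $y$ is the output of an independent run of $\Pi$ on $\rho$.

Fix a finitely supported prior, let $J$ index a cell containing $\rho$, and run Algorithm 1. Since $\sigma_{s,J}\in B_J$, inequality (6.1) gives
$$a(\sigma_s,\rho)\ge a(\rho,\rho)-\gamma/4-\mathrm{TV}(P_{\sigma_{s,J}},P_{\sigma_s}).$$
Averaging Lemma 6.7 over $J$, the last term has expectation at most $\sqrt{4n\ln|\mathcal C|/m}\le\gamma/4$. The average deficit under the prior is thus at most $\gamma/2$.

Let $\mathcal N$ be a finite $\gamma/(16m)$-net of all states in trace distance. The deficit vectors $(\Delta(\rho))_{\rho\in\mathcal N}$ of single-pass protocols form a convex set, because protocols can be mixed. By the minimax theorem, some protocol has deficit at most $3\gamma/4$ throughout $\mathcal N$. The deficit is Lipschitz in trace distance with constant $m+3n\le4m$, so this protocol has $\Delta(\rho)\le\gamma$ for every state.

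For $\rho\in\mathcal S$ we have $a(\rho,\rho)\ge1-2\delta$. With probability at least $1-3\delta-\gamma$, therefore, $\hat y$ is within $2\varepsilon$ of $y$ and $y$ is within $\varepsilon$ of $g(\rho)$. ∎

### 6.2 Proof of the lower bounds

A *random Pauli* on $w$ qubits is a uniform non-identity Pauli operator with a uniform sign. It is described by $2w+1$ bits. The state
$$\Lambda(P,a):=2^{-w}\big(I+(-1)^aP\big)$$
*locks* the bit $a$ under $P$. Measuring $P$ reveals $a$, whereas a measurement chosen independently of $P$ reveals almost nothing.

**Lemma 6.8 (Locked registers).** *Fix bits $a_1,\dots,a_k$, a state $\tau$ of a side system, and a POVM. Let $P_1,\dots,P_k$ be independent random Paulis on $w$ qubits. The outcome laws on $\tau\otimes\bigotimes_i\Lambda(P_i,a_i)$ and on $\tau\otimes(I/2^w)^{\otimes k}$ have expected total variation distance at most $k2^{-w/2}$.*

*Proof.* Replace the registers one at a time, conditioning on the other Paulis. It then suffices to treat a fixed POVM $(A_o)$ on one register. Put $W:=2^w$. Summing over unsigned non-identity Paulis,
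$$\sum_P\operatorname{tr}(A_oP)^2=W\operatorname{tr}(A_o^2)-(\operatorname{tr}A_o)^2\le(W-1)(\operatorname{tr}A_o)^2.$$
There are $W^2-1$ terms, so $\mathbf E|\operatorname{tr}(A_oP)|\le W^{-1/2}\operatorname{tr}A_o$. The distance equals $\frac1{2W}\sum_o|\operatorname{tr}(A_oP)|$, and $\sum_o\operatorname{tr}A_o=W$. ∎

We first apply the lemma to a chain of keys.

*Proof of Theorem 6.4.* Let $k:=\lceil5\log_2\ell\rceil$. A *key* is a tuple of $k$ signed non-identity Paulis on $k$ qubits each, written as a string of $\kappa:=k(2k+1)$ bits. It locks a $k$-bit string by locking one bit in each register. Fix an injection $u:[\kappa]\times\{0,1\}\to\{0,1\}^k$, and call its $2\kappa$ values *codewords*.

Let $Z_1$ be a fixed public key, let $Z_2,\dots,Z_\ell$ be independent uniform keys, and let $Z_{\ell+1}:=(z,\dots,z)$ for a uniform bit $z$. The state is the following mixture.

- With probability $1-1/\lambda$, the copy is a fixed blank state, marked by a flag qubit.
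- Otherwise it has a uniform *type* $(j,b)\in[\ell]\times[\kappa]$ and holds the codeword $u(b,Z_{j+1}[b])$ locked under $Z_j$. We call $j$ its *level*.

The task is to find $z$.

*The multi-pass protocol.* Take $n:=\lceil2\lambda\ell\kappa\ln(\ell\kappa)\rceil$ copies, so that every type appears with probability $1-o(1)$. Blank copies are ignored. In pass $j$, use $Z_j$ to apply a projective measurement to each remaining copy. It has one outcome for each codeword, given by the corresponding joint eigenspace of the Paulis in $Z_j$, and one outcome $\bot$ for the orthogonal complement. Retire the copies that return a codeword, and read $Z_{j+1}$ from these codewords.

The protocol is correct if every type appears and every level-$j$ copy returns $\bot$ before pass $j$ and its own codeword in pass $j$. Averaged over $Z_j$, the locked registers of a copy of level $j\ge2$ are maximally mixed. An undisturbed copy therefore returns a codeword under any given earlier key with average probability $2\kappa2^{-k}$.

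By Fact A.4 and Jensen's inequality, when the true keys are used, a non-blank copy departs from its intended outcomes with average probability at most $2\ell\sqrt{2\kappa2^{-k}}$. There are $n/\lambda=O(\ell\log^3\ell)$ such copies in expectation, so the average failure probability is $o(1)$.

Let $\mathcal S$ consist of the states whose parameters give failure probability at most $0.1$. These parameters have prior mass $1-o(1)$. On $\mathcal S$, the bit $z$ is a function of the state, and $|\mathcal S|\le2^{\kappa\ell}$.

*The single-pass bound.* Consider a single-pass protocol on $m\le\lambda\ell^2/10$ copies under the full prior. Record the type and the outcome of each copy. Define an ideal experiment with a counter $c$, initially $1$. A copy of level greater than $c$ has its locked registers replaced by maximally mixed ones. All other copies are unchanged, and a copy of level exactly $c$ increases the counter by one.

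Given the types, the ideal outcomes so far depend only on $Z_1,\dots,Z_c$. The later keys are thus still independent and uniform when the next POVM is chosen. By Lemma 6.8 and Fact A.3, the real and ideal experiments are within total variation distance $(m/\lambda)k2^{-k/2}=o(1)$.

The counter increases at most $m/(\lambda\ell)$ times in expectation, so it reaches $\ell+1$ with probability at most $1/10$. If it does not, the ideal outcomes are independent of $z$. The average success probability is therefore at most $0.6+o(1)$. A protocol with success probability $2/3$ on $\mathcal S$ would achieve $2/3-o(1)$. ∎

In the remaining constructions, each copy supplies the instructions for measuring the other.

*Proof of Theorem 6.5(a).* Let $P_1,\dots,P_N$ be signed non-identity Paulis on $w:=\lceil4\log_2N\rceil$ qubits. Let $(a_{ij})_{i\ne j}$ be bits with $a_{ij}\oplus a_{ji}=z$ for all $i\ne j$. A copy has a uniform label $j\in[N]$ and holds $(j,P_j)$ in a classical register. It also has $N$ quantum registers. Register $i\ne j$ holds $\Lambda(P_i,a_{ij})$, and register $j$ is maximally mixed. The task is to find $z$.

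In the first pass, read $(j,P_j)$ and $(i,P_i)$ from the two copies. In the second, unlock $a_{ij}$ from the first copy and $a_{ji}$ from the second. This finds $z$ unless $i=j$, which has probability $1/N$.

For the lower bound, draw $z$, the Paulis and $(a_{ij})_{i<j}$ independently and uniformly. With $m\le\sqrt N/2$ copies, the labels $j_1,\dots,j_m$ are distinct except with probability $1/8$. Condition on distinct labels. In the ideal experiment, every register $i\notin\{j_1,\dots,j_s\}$ of copy $s$ is replaced by a maximally mixed one.

The Paulis of the replaced registers are independent of the earlier ideal outcomes, the bits and the rest of copy $s$. By Lemma 6.8 and Fact A.3, the two experiments are within distance $mN2^{-w/2}=o(1)$.

The ideal experiment involves only the bits $a_{j_sj_{s'}}$ with $s<s'$. There is at most one for each unordered pair, so they are jointly independent of $z$. The success probability is at most $1/2+1/8+o(1)<2/3$. ∎

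*Proof of Theorem 6.5(b).* For $\theta=(b,v)\in\{0,1\}^k\times\{0,1\}^k$, let $\psi_\theta$ be the product state that encodes $v_i$ in the computational basis if $b_i=0$ and in the Hadamard basis if $b_i=1$. A string $x$ *answers* $c\in\{0,1\}^k$ for $\theta$ if $x_i=v_i$ whenever $b_i=c_i$. Measuring $\psi_\theta$ in the bases $c$ always produces such a string.

For a table $(\theta_c)_{c\in\{0,1\}^k}$, let
$$\rho:=2^{-k}\sum_c|c\rangle\langle c|\otimes\psi_{\theta_c}.$$
The task is to output distinct labels $c,c'$, an answer to $c'$ for $\theta_c$, and an answer to $c$ for $\theta_{c'}$. Two passes succeed with probability $1-2^{-k}$: read both labels, then measure each copy in the bases named by the other.

For the lower bound, first let $\theta$ be uniform, and suppose that a measurement of $\psi_\theta$ returns an outcome with POVM element $A\ne0$. The posterior probability of $\theta$ is $2^{-k}\operatorname{tr}(A\psi_\theta)/\operatorname{tr}A$. Let $x(c)$ be the string most likely to answer $c$ under this posterior, and let $p_A(c)$ be its probability of doing so. By Cauchy–Schwarz, for independent uniform $c,c'$,
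$$\big(\mathbf E_c\,p_A(c)\big)^2\le\mathbf E_{c,c'}\Pr\big[x(c)\text{ answers }c\text{ and }x(c')\text{ answers }c'\big].$$

The inner probability equals $\operatorname{tr}(A\bigotimes_iG_i)/\operatorname{tr}A\le\prod_i\|G_i\|$. Here $G_i$ is half the sum of the one-qubit states whose pair $(b_i,v_i)$ is consistent with both answers. We always have $G_i\preceq I$. If $c_i\ne c_i'$, exactly one state from each basis is consistent, so $\|G_i\|=(1+2^{-1/2})/2<0.86$. Hence
$$\mathbf E_c\,p_A(c)\le0.93^{k/2}.\tag{6.2}$$

Now draw the table uniformly and run a single-pass protocol on $m$ copies. Record the labels $c_1,\dots,c_m$ together with the outcomes. Let $A_s$ be the diagonal block at $c_s$ of the POVM element observed at step $s$. It is determined by the first $s$ records.

Suppose that the labels are distinct. Given all the records, $\theta_{c_s}$ then has the posterior associated with $A_s$, and the entries at unseen labels are uniform. An output that uses an unseen label is correct with probability at most $(3/4)^k$. An output that uses $c_s$ and $c_{s'}$, with $s<s'$, is correct with probability at most $p_{A_s}(c_{s'})$.

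Since $c_{s'}$ is uniform and independent of $A_s$, inequality (6.2) bounds the overall success probability by
$$m^22^{-k}+(3/4)^k+m^2\,0.93^{k/2}.$$
This is below $2/3$ unless $m=2^{\Omega(k)}$. ∎

## 7 Discussion

Revisiting copies saves at most a factor $O(\log M)$ on $M$ candidate states, and this is nearly tight. On arbitrary states it can give an exponential saving for search. With a constant number of passes, it gives only a polynomial saving for estimation. These results concern the number of copies, and we make no claim about running time.

We have not settled whether estimation of arbitrary states admits a simulation polynomial in $n$ and $q$ when the number of passes is unrestricted. A polynomial covering bound independent of $r$ would suffice. It would also rule out short quantum fingerprints with a two-way LOCC referee, a question studied by Hasegawa et al. (2024), because testing equality of $L$-bit strings produces $2^L$ well-separated slices.

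## Appendix A. Background

We recall four standard facts with their short proofs. In the first two, $\mathcal T$ is a finite set of effects and $\eta\in(0,1)$.

**Fact A.1 (Compression of states; Aaronson, 2005; Aaronson et al., 2018).** *There is a set $\mathcal C$ of states with $\ln|\mathcal C|\le4q\eta^{-2}(\ln|\mathcal T|+2)$ such that, for every state $\rho$, some $c\in\mathcal C$ satisfies $|\operatorname{tr}T(\rho-c)|\le\eta$ for all $T\in\mathcal T$.*

*Proof.* Let $c=e^X/\operatorname{tr}e^X$, starting from $X=0$. While some $Y\in\mathcal T\cup-\mathcal T$ has $\operatorname{tr}Y(\rho-c)>\eta$, add $\eta Y/2$ to $X$. By the Golden–Thompson inequality, $\ln\operatorname{tr}e^X$ grows by at most $\frac\eta2\operatorname{tr}(Yc)+\eta^2/4$. The relative entropy
$$\operatorname{tr}(\rho\ln\rho)-\operatorname{tr}(\rho X)+\ln\operatorname{tr}e^X$$
therefore drops by at least $\eta^2/4$. It is nonnegative and initially at most $q$, so there are at most $4q/\eta^2$ updates. There are at most $(2|\mathcal T|+1)^{4q/\eta^2}$ such update sequences. ∎

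**Fact A.2 (Sparsification).** *Every convex combination of $\mathcal T$ is within operator-norm distance $\eta$ of an average of $K:=\lceil16q/\eta^2\rceil$ members of $\mathcal T$, with repetitions allowed.*

*Proof.* The matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3) states that independent centered Hermitian $d\times d$ matrices with $X_a^2\preceq I$ satisfy
$$\Pr\Big[\Big\|\sum_{a\le K}X_a\Big\|\ge K\eta\Big]\le2d\,e^{-K\eta^2/8}.$$
Apply it to $K$ centered samples from the combination. The right side is less than $1$. ∎

**Fact A.3 (Hybrid bound).** *Suppose that two experiments draw a parameter from the same law and then generate $m$ records in sequence. Let $\xi_s$ be the total variation distance between their laws of record $s$, given the parameter and the earlier records. The two joint laws are within distance $\sum_s\mathbf E\,\xi_s$, where the expectation may be taken in either experiment.*

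*Proof.* Couple the records optimally until they first differ, and take a union bound. ∎

**Fact A.4 (Sequential projections).** *Apply a sequence of projective measurements to $\rho$. Suppose that the $a$-th has an outcome projector $Q_a$ with $\operatorname{tr}(Q_a\rho)\ge1-\xi_a$. All these outcomes occur with probability at least $1-2\sum_a\sqrt{\xi_a}$.*

*Proof.* Let $\phi$ purify $\rho$. By induction, $\|\phi-Q_j\cdots Q_1\phi\|_2\le\sum_{a\le j}\|\phi-Q_a\phi\|_2\le\sum_{a\le j}\sqrt{\xi_a}$. The probability of the first $j$ outcomes is $\|Q_j\cdots Q_1\phi\|_2^2$. ∎

## Appendix B. Proof of the Covering Bound

*Proof of Proposition 5.2.* Fix $n$ and $q$. Let $S_r(\eta)$ be the supremum, over $r$-pass protocols and positions, of the logarithm of the size of a smallest $\eta$-net. A protocol with no passes has constant output, so $S_0(\eta)=0$. We prove that, for an absolute constant $C$,
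$$n^2q+S_r(7n^2\eta)\le Cn^2q^2\eta^{-4}\big(n^2q+S_{r-1}(\eta)\big).\tag{B.1}$$
Fix an $r$-pass protocol with acceptance probability $F$, and set $K:=\lceil16q/\eta^2\rceil$.

**Reducing the number of outcomes.** We use the Carathéodory argument of Chitambar et al. (2014). At any step, the acceptance operator of the remaining protocol is $\sum_xK_x^\dagger E^{(x)}K_x$. Here $E^{(x)}$ is the acceptance operator after outcome $x$, and $K_x$ acts on the current copy.

The pairs $(K_x^\dagger E^{(x)}K_x,\ K_x^\dagger K_x)$ lie in a real vector space of dimension at most $2d^{2n}$. Their sum is thus a nonnegative combination of at most $2d^{2n}$ of them. Rescale each $K_x$ by the square root of its coefficient, and delete the outcomes with coefficient zero. This preserves both the normalization and the acceptance operator. We may therefore assume that the set $\mathcal X$ of first-pass transcripts satisfies $\ln|\mathcal X|\le3n^2q$.

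**Rounding the copies already visited.** For $x\in\mathcal X$, let $F_x$ be the acceptance probability of the remaining $r-1$ passes, as a function of the normalized post-measurement states. For each position $j$, take the union over $x$ of smallest $\eta$-nets for $F_x$, and apply Fact A.1. This gives a set $\mathcal C_j$ with
$$\ln|\mathcal C_j|\le K\big(3n^2q+S_{r-1}(\eta)+2\big).$$
Every state has a representative in $\mathcal C_j$. Substituting the representative in position $j$ changes every $F_x$ by at most $3\eta$, whatever the other arguments are.

Let $y$ be a sequence of outcomes of the first $j-1$ visits. Write $F_y(\alpha_{<j},\rho_{\ge j})$ for the acceptance probability from that point, when the visited copies are in states $\alpha_{<j}$. This is an average of values of the functions $F_x$. Neither the weights nor the arguments in positions $j,\dots,n$ depend on $\alpha_{<j}$. Replacing all of $\alpha_{<j}$ by their representatives thus changes $F_y$ by at most $3n\eta$.

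For fixed states $\sigma_{>j}$, let $\mathcal T_j(\sigma_{>j})$ be the set of effects representing the maps
$$\rho_j\mapsto F_y(c_1,\dots,c_{j-1},\rho_j,\sigma_{>j}),$$
over all prefixes $y$ of length $j-1$ and all $c_a\in\mathcal C_a$. Its size is at most $e^B$, where
$$B:=3n^2q+nK\big(3n^2q+S_{r-1}(\eta)+2\big).$$
The law of $y$ and the states $\alpha_{<j}$ depend only on $\rho_{<j}$. Averaging over $y$ shows that, for all $\rho_{<j}$,
$$E_j(\rho_{<j},\sigma_{>j})\text{ is within }3n\eta\text{ of the convex hull of }\mathcal T_j(\sigma_{>j}).\tag{B.2}$$

**Rounding the later copies.** Fix a position $i$ and states $\rho_{-i}$. For $j=n,n-1,\dots,i+1$, apply Fact A.1 to $\mathcal T_j(\sigma_{>j})$, and let $\sigma_j$ be the representative of $\rho_j$. Given $\sigma_{>j}$, there are at most $e^{K(B+2)}$ possibilities for $\sigma_j$. The backward order is important: the later states are already fixed, so the sets $\mathcal T_j$ do not have to range over them.

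Suppose that the later positions hold $\sigma_{>j}$. By (B.2), replacing $\rho_j$ by $\sigma_j$ changes $F$ by at most $\eta+6n\eta\le7n\eta$. This holds for arbitrary states in the earlier positions, including position $i$. Summing over $j$ gives
$$\|E_i(\rho_{<i},\rho_{>i})-E_i(\rho_{<i},\sigma_{>i})\|\le7n(n-1)\eta.$$

**Completing the proof.** By (B.2) and Fact A.2, the effect $E_i(\rho_{<i},\sigma_{>i})$ is within $(3n+1)\eta$ of an average of $K$ members of $\mathcal T_i(\sigma_{>i})$. These averages, over all possible sequences $\sigma_{>i}$, therefore form a $7n^2\eta$-net for position $i$. Its size is at most $e^{nK(B+2)}$, which proves (B.1).

Apply (B.1) successively with $\eta/(7n^2)^a$ in place of $\eta$, for $a=1,\dots,r$. This yields
$$S_r(\eta)\le n^2q\prod_{a=1}^r\Big(Cn^2q^2\eta^{-4}(7n^2)^{4a}\Big)=q^{2r+1}\eta^{-4r}(2n)^{O(r^2)}.\qquad∎$$
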